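# On the Limits of Gradient-Norm Generalization Bounds for Noisy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Luo and Qiao (2020) bound the generalization error of noisy gradient methods by $1/n$ times the square root of a weighted sum of squared gradient norms. One version measures the gradients on the training set, and another measures them on the population. We ask how small these bounds can be made, over all objectives, dimensions and schedules, by a method that actually learns.

Consider full-batch methods for any class of $M=2^d$ nearly orthogonal concepts, with $d\ll n\le M^{o(1)}$. Leaving out the numerical prefactor, the optimal value of the population bound is $(1+o(1))\sqrt{d/n}$. The empirical bound is $\Omega(d/\sqrt n)$, and for parities we locate its optimal value within a factor of two. So neither bound can achieve its apparent $1/n$ rate on these problems. Both lower bounds follow from a theorem that forces $\Omega(d)$ training examples to accumulate $\Omega(d)$ nats of KL-divergence each.

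We also show that the two versions differ exponentially in power. Langevin dynamics on a suitable smooth objective emulates any learner that uses $m$ examples, with population bound $(1+o(1))\sqrt{m/n}$. In contrast, for finding one relevant feature among $M$, the optimal empirical bound is $\Theta(\sqrt M/n)$ at every batch size.

## 1 Introduction

A generalization bound explains the success of learning only if some run both solves the problem and keeps the bound small. For an algorithm-dependent bound, these two goals may conflict, because learning requires the algorithm to react to its data. This paper quantifies the conflict for gradient-norm bounds.

Given a dataset $S=(z_1,\dots,z_n)$ and an objective $F(w,z)$, stochastic gradient Langevin dynamics (SGLD) performs the update
$$W_t=W_{t-1}-\frac{\gamma_t}{b}\sum_{i\in I_t}\nabla F(W_{t-1},z_i)+\frac{\sigma_t}{\sqrt2}\,\mathcal N(0,I),\tag{1}$$
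where $I_t$ is a uniformly random batch of size $b$. The case $b=n$ is called GLD. Define
$$\mathcal E=\frac1n\sqrt{\mathbb E\sum_{t=1}^T\frac{\gamma_t^2}{\sigma_t^2}\,\frac1n\sum_{i=1}^n\|\nabla F(W_{t-1},z_i)\|^2},\qquad
\mathcal P=\frac1n\sqrt{\mathbb E\sum_{t=1}^T\frac{\gamma_t^2}{\sigma_t^2}\|\nabla F(W'_{t-1},z_n)\|^2}.$$
Here $W'$ is the run in which $z_n$ is replaced by a point with zero gradient, so that $z_n$ is a fresh example for $W'$.

For a $C$-bounded loss, Li, Luo and Qiao (2020, Theorems 9 and 11) bound the expected generalization error by $2\sqrt2\,C\mathcal E$ for GLD. For SGLD with an $L$-Lipschitz objective, $b\le n/2$ and $\gamma_t\le\sigma_t/(20L)$, their bound is $8.12\,C\mathcal E$. Reversing a KL-divergence in their proof gives the same bounds with $\mathcal P$ in place of $\mathcal E$. The objective need not be related to the loss, so the designer may choose it freely.

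Two questions arise. Is the factor $1/n$ a rate that a successful learner can attain, or must the gradients grow with $n$? And does it matter which of $\mathcal E$ and $\mathcal P$ one uses?

### 1.1 Related Work

The bounds above improve on those of Mou et al. (2018) and Pensia et al. (2018). Negrea et al. (2019) and Wang et al. (2021) replace gradient norms by centered quantities. Haghifam et al. (2023) and Attias et al. (2024) exhibit convex problems on which information-theoretic bounds fail, and Gastpar et al. (2024) rule out uniformly tight bounds in overparametrized settings. Our problems are small finite classes, where uniform convergence and mutual information bounds work well. The obstruction we find is specific to gradient norms.

Abbe and Sandon (2020) and Abbe et al. (2021) show that precise gradients can emulate arbitrary learners by extracting examples. They also show that gradients with errors above the sampling error are subject to statistical query limitations. Our constructions extract examples too, and our contribution is to do so at the optimal cost. Our lower bounds allow noise far below the sampling error.

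The closest lower bounds come from privacy. Cheu and Ullman (2021) treat agnostic parity learning and selection in the one-pass pan-private model, using a hybrid argument that Section 3 resembles. Asi et al. (2026) prove lower bounds for private selection from Gaussian aggregates. Both impose a worst-case privacy budget. The quantities $\mathcal E$ and $\mathcal P$ are averages, and can be small when some examples are revealed completely. What we call exposure is the individual privacy cost tracked by Feldman and Zrnic (2021).

The total of order $d^2$ nats that we find for parities parallels the communication and memory bounds of Steinhardt et al. (2016) and Raz (2016). The usual reduction to communication gives each example its own share of the noise. Since $O(d^2)$ bits suffice to learn a parity, that reduction cannot prove more than $\mathcal E=\Omega(d/n)$. It is tight for feature selection, where our lower bound adapts the direct-sum technique of Bar-Yossef et al. (2004) and Braverman et al. (2016).

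### 1.2 Overview of Our Results

The table shows the smallest values attainable by a successful full-batch method, where $d=\log_2M$ and $d\ll n\le M^{o(1)}$. The last row is for comparison.

| | $M$ parities | One of $M$ features |
|---|---|---|
| Empirical bound $\mathcal E$ | $\Theta(d/\sqrt n)$ | $\Theta(\sqrt M/n)$ |
| Population bound $\mathcal P$ | $(1+o(1))\sqrt{d/n}$ | $(1+o(1))\sqrt{d/n}$ |
| Bayes-Stability bound for a Gibbs sampler | $O(d/n)$ | $O(d/n)$ |

Success means probability $0.9$ in the first row and $1-o(1)$ in the others.

**Lower bounds via exposure.** The exposure of an example is its own sum of squared gradient norms, normalized as a KL-divergence. We prove that in a successful run, the $k$-th largest exposure is at least about $\frac{\ln2}{2}(d-k)$ (Theorem 3). This gives lower bounds on $\mathcal E$ and $\mathcal P$ for every nearly orthogonal class (Theorem 5). They do not depend on the dimension or the number of steps.

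**Matching constructions.** We build an objective from the Newtonian potential that recovers a random subsample of the training set, at a cost of $1+o(1)$ per example in $n\mathcal P^2$ (Theorem 8). This matches the lower bound, including its constant (Corollary 9).

**An exponential separation.** For feature selection, $\mathcal E$ is vacuous for every objective until $n$ has order $\sqrt M$, even if the gradients are centered (Theorem 10). The bound $\mathcal P$ can be made $o(1)$ once $n\gg\log M$.

## 2 Preliminaries

**Notations.** Let $\mathcal X$ be a finite set, let $\mathcal Z=\mathcal X\times\{\pm1\}$, and let $\mathcal D_0$ be the uniform distribution on $\mathcal Z$. Inner products and norms of functions on $\mathcal Z$ are taken under $\mathcal D_0$.

For concepts $c_1,\dots,c_M:\mathcal X\to\{\pm1\}$, put $\chi_s(x,y)=yc_s(x)$ and $d=\log_2M$. A uniform input labelled by $c_s$ has law $\mathcal D_s=(1+\chi_s)\mathcal D_0$. Unless stated otherwise, $s$ is uniform on $[M]$ and $S\sim\mathcal D_s^n$. A lower bound for this average implies one for the worst target.

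**Definition 1 (Nearly orthogonal class).** A class is *nearly orthogonal* if $|\langle\chi_s,\chi_j\rangle|\le1/M$ for all $s\ne j$.

This is the condition behind the statistical query dimension (Blum et al., 1994). Examples are the *parities* on $\{\pm1\}^d$ and the *dictators* $c_s(x)=x_s$ on $\{\pm1\}^M$. The Gram matrix has trace $M$ and operator norm at most $2$. Hence $|\mathcal X|\ge M/2$, and
$$\sum_s\langle\chi_s,u\rangle^2\le2\|u\|_2^2,\qquad \|\chi_V\|_2^2\le\frac2{|V|},\quad\text{where }\chi_V=\frac1{|V|}\sum_{s\in V}\chi_s.\tag{2}$$

A method *succeeds* if it outputs $s$. For $M>5$, any predictor with error at most $1/5$ determines $s$, so our lower bounds also apply to prediction.

**Definition 2 (Noisy gradient method and exposure).** At each step $t=1,\dots,T$, a *noisy gradient method* chooses a vector-valued function $q_t$ on $\mathcal Z$, using its earlier observations and internal randomness. It then observes
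$$Y_t=\frac nb\sum_{i\in I_t}q_t(z_i)+g_t,\qquad g_t\sim\mathcal N(0,I).$$
Its output is any function of its observations and randomness. The *exposure* of $z\in\mathcal Z$ is $e(z)=e_T(z)$, where
$$e_t(z)=\frac12\sum_{u\le t}\|q_u(z)\|^2.$$

Update (1) is the case $q_t(z)=-\sqrt2\,\gamma_t\nabla F(W_{t-1},z)/(\sigma_tn)$. The definition also covers momentum, Nesterov acceleration, Entropy-SGD and gradient clipping. In this notation,
$$\mathcal E^2=\mathbb E\,\frac1n\sum_ie(z_i),\qquad \mathcal P^2=\mathbb E'\,e(z_n),$$
where $\mathbb E'$ refers to the run in which the term $q_t(z_n)$ is always omitted. With $\bar q_t=\frac1n\sum_iq_t(z_i)$, we also define the centered quantity
$$\mathcal V^2=\mathbb E\,\frac1{2n}\sum_{t,i}\|q_t(z_i)-\bar q_t\|^2\le\mathcal E^2.$$

Let $\mathbb P$ and $\mathbb P'$ be the joint laws of the target, data, internal randomness and observations in the two runs. For $b=n$, the chain rule and the Gaussian KL formula give
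$$\mathrm{KL}(\mathbb P',\mathbb P)=\mathcal P^2.\tag{3}$$

## 3 The Exposure Method

Throughout this section, $b=n$ and the class is nearly orthogonal. Our main technical result says that a successful method must expose many examples heavily.

**Theorem 3 (Exposure profile).** Let $\varepsilon\in(0,1)$, $\kappa\ge0$ and an integer $k\ge1$ satisfy
$$k\ln2+2\kappa\le(1-\varepsilon)\ln M.$$
Then every noisy gradient method satisfies
$$\mathbb P\Big(\text{success and }\#\{i:e(z_i)>\kappa\}<k\Big)\le13\,nM^{-\varepsilon^2/16}.$$

The natural approach is to replace examples from $\mathcal D_0$ by examples from $\mathcal D_s$ one at a time. By (2), a single replacement is hard to notice for most $s$, provided that the other examples are independent of $s$. In an ordinary hybrid argument they are not, since those already replaced determine $s$. The following one-sided inequality avoids this problem. In each of its error terms, all the other examples have their original law.

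**Lemma 4.** Let $G$ be a bounded probability density on a Euclidean space, and let $\mu_i,\nu_i$ be finitely supported nonnegative measures. Write $\mu_{-i}$ for the convolution of all $\mu_j$ with $j\ne i$. Then, pointwise,
$$G*G*\mu_1*\dots*\mu_n-G*G*\nu_1*\dots*\nu_n\le2\sum_{i=1}^nG*\big|G*(\mu_i-\nu_i)\big|*\mu_{-i}.$$

**Proof.** Put $\delta_i=\mu_i-\nu_i$ and
$$\ell_i=G*\mu_1*\dots*\mu_i,\qquad \ell_i'=G*\nu_1*\dots*\nu_i,\qquad r_i=\mu_{i+1}*\dots*\mu_n*G.$$
Let $\Delta_i=(\ell_i-\ell_i')_+$, so that $\Delta_0=0$ and $0\le\Delta_i\le\ell_i$. The identity $\ell_i-\ell_i'=\ell_{i-1}*\delta_i+(\ell_{i-1}-\ell'_{i-1})*\nu_i$ gives
$$\Delta_i\le|\ell_{i-1}*\delta_i|+\Delta_{i-1}*\nu_i.$$
Since $\nu_i*r_i\le r_{i-1}+|\delta_i*r_i|$, we obtain
$$\Delta_i*r_i\le\Delta_{i-1}*r_{i-1}+|\ell_{i-1}*\delta_i|*r_i+\ell_{i-1}*|\delta_i*r_i|.$$
Each of the last two terms is at most $G*|G*\delta_i|*\mu_{-i}$. Sum over $i$, and note that the left side of the lemma is at most $\Delta_n*r_n$. ∎

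Because Lemma 4 holds pointwise, we can apply it separately to each transcript. This is what handles adaptivity. Heavily exposed examples are given to the learner, and we show that each of them only halves the set of candidates. The full proof of Theorem 3 is in Appendix A. We now deduce the lower bounds.

**Theorem 5.** Fix $\varepsilon\in(0,1)$, and let $M\to\infty$ with $n\le M^{\varepsilon^2/20}$. Every noisy gradient method with success probability $p$ satisfies
$$n\mathcal E^2\ge(p-o(1))(1-\varepsilon)^2\,\frac{\ln2}4\,d^2,\qquad n\mathcal P^2\ge(p-o(1))(1-\varepsilon)\,d.$$

**Proof.** Let $d'=(1-\varepsilon)d$. For an integer $1\le k\le d'$, Theorem 3 shows that the $k$-th largest exposure exceeds $\frac{\ln2}2(d'-k)$ with probability at least $p-o(1)$, uniformly in $k$. The first claim follows by summing over $k$, since $\sum_{1\le k\le d'}(d'-k)\ge(d'-1)^2/2$.

For the second claim, take $\kappa=\sqrt d$ and $k=\lfloor d'-2\kappa/\ln2\rfloor=(1-o(1))d'$. Let $A$ be the event $e(z_n)>\kappa$. Theorem 3 and the symmetry of the examples give $\mathbb P(A)\ge(p-o(1))k/n$. Markov's inequality gives $\mathbb P'(A)\le\mathcal P^2/\kappa$.

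The KL-divergence dominates $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. Hence (3) yields
$$\sqrt{\mathbb P(A)}\le\sqrt{\mathbb P'(A)}+\mathcal P\le(1+\kappa^{-1/2})\,\mathcal P,$$
and the claim follows. ∎

**Remark 6 (Where the rate is lost).** The Bayes-Stability theorem of Li, Luo and Qiao (2020, Theorem 7) does give a $1/n$ rate on these problems. It bounds the error by $2C\,\mathbb E_z\sqrt{2\mathrm{KL}(P,Q_z)}$, where $Q_z$ is the output law given $z_n=z$ and $P$ is any prior independent of $S$.

Apply it to the Gibbs sampler (McSherry and Talwar, 2007) that weights a concept by $e^{-\lambda\cdot\#\text{mistakes}}$, with $\lambda=8\ln M/n$. If $n\gg d$, then with probability $1-o(1)$ every wrong concept makes at least $n/4$ mistakes, so the sampler succeeds. Let $P$ be its output law with $z_n$ omitted. Hoeffding's lemma and convexity give $\mathrm{KL}(P,Q_z)\le\lambda^2/8$, so the bound is $8C\ln M/n$. The rate is therefore lost in passing to the KL-divergence between entire gradient trajectories.

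## 4 Matching Constructions and an Exponential Separation

The bound $\mathcal P$ charges for gradients at examples that are *absent* from the training set. We therefore want a test that is cheap on absent examples and still identifies some present ones almost surely. We obtain one from the $h$-transform of Doob (1957).

Fix a smooth nondecreasing function $\psi:[0,\infty)\to[1/8,\infty)$ that is constant near $0$, has $\psi'\le1$, and satisfies $\psi(R)=R$ for $R\ge1/4$. For $\alpha\in(0,1)$ and $w\in\mathbb R^J$, define
$$h(w)=1-\alpha+\alpha\,\psi(\|w\|)^{2-J},\qquad f=\ln h.\tag{4}$$
The function $f$ is bounded and smooth. Its gradient is Lipschitz, points toward the origin, and has norm at most $8J$.

**Lemma 7.** Let $dX_t=\mu\nabla f(X_t)\,dt+dB_t$ with $\|X_0\|=1$, and put
$$\mathcal C=\frac12\int_0^1\|\nabla f(X_t)\|^2dt\le32J^2.$$
Suppose that $\xi:=32J^2(\alpha2^{J-2})^{-1/2}\le1$.

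1. If $\mu\le1/4$, then $\mathbb P(\|X_1\|<1/2)\le\xi$ and $\mathbb E\,\mathcal C\le\dfrac{-\ln(1-\alpha)}{1-2\mu}+\xi$.
2. If $\mu=1$, then $\mathbb P(\|X_1\|<1/2)\ge\alpha(1-\xi)$.

We give each possible example its own copy of this diffusion, with $\mu$ equal to its multiplicity in $S$. A present example is captured with probability about $\alpha$, while an absent one costs about $\alpha$.

**Theorem 8 (Emulation).** Let $m\to\infty$, $m=o(n)$ and $n^2\log^2|\mathcal X|=o(|\mathcal X|)$. Let $\mathcal A$ be any learning rule that takes $m$ examples. In each case below, there are a bounded smooth objective and a randomized decoding of $W_T$ whose law, for every target, is within total variation distance $o(1)$ of the output law of $\mathcal A$.

1. For any batch size, update (1) with constant $\gamma_t,\sigma_t$ satisfying $\gamma_t\le\sigma_t/(20L)$ achieves $n\mathcal P^2\le(1+o(1))\,m$.
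2. One step of GLD achieves $n\mathcal E^2\le(1+o(1))\,m\ln|\mathcal X|$.

These objectives have at least $|\mathcal Z|$ parameters. They determine the limits of the bounds and are not meant as efficient algorithms.

**Corollary 9.** Consider nearly orthogonal classes with $M\to\infty$ and $d\ll n\le M^{o(1)}$. Among full-batch methods that succeed with probability $1-o(1)$, the optimal value of $\mathcal P$ is
$$(1+o(1))\sqrt{d/n}.$$
For parities, the optimal value of $\mathcal E$ satisfies
$$\Big(\frac12-o(1)\Big)\,d\sqrt{\frac{\ln2}n}\ \le\ \mathcal E\ \le\ (1+o(1))\,d\sqrt{\frac{\ln2}n}.$$

**Proof.** For the lower bounds, let $\varepsilon\to0$ in Theorem 5. For the upper bounds, apply Theorem 8 with $m=\lceil d+\sqrt d\rceil$ to the rule that returns a consistent concept. This rule fails with probability at most $M(\frac12+\frac1{2M})^m=o(1)$. The condition on $|\mathcal X|$ follows from $|\mathcal X|\ge M/2$. ∎

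For parities, the two optimal values differ by a factor of order $\sqrt d$. For dictators, the gap is exponential in $d$.

**Theorem 10.** Consider the dictators on $\{\pm1\}^M$, with $M$ sufficiently large, $n\ge64\ln M$, and any batch size.

1. Every noisy gradient method with success probability at least $0.9$ has $\mathcal E\ge\mathcal V\ge\sqrt M/(14n)$.
2. On a suitable bounded smooth objective, update (1) succeeds with probability at least $0.9$, satisfies $\gamma_t\le\sigma_t/(20L)$, and has $\mathcal E\le4\sqrt M/n$.

Thus, when $\log M\ll n\ll\sqrt M$, every successful method has $\mathcal E\to\infty$. In the same range, Theorem 8 gives a successful run of SGLD with $\mathcal P\to0$. The proofs of Lemma 7 and Theorems 8 and 10 are in Appendix B.

## 5 Future Directions

Three questions remain open. First, a factor of two separates our estimates of $\mathcal E$ for parities. Lemma 4 splits the noise in half, which produces the term $2\kappa$ in Theorem 3, and we do not know whether $\kappa$ suffices. Second, Theorems 3 and 5 are proved only for full batches. Fixed-size mini-batches couple the contributions of different examples, so Lemma 4 does not apply directly. Third, we do not know whether the optimal value of $\mathcal P$ can be attained with polynomially many parameters.

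Our lower bounds do not apply to analyses that cap the cost of a revealed example (Haghifam et al., 2020) or that use only the law of the last iterate (Harel et al., 2025).

## A Proofs in Section 3

We prove Theorem 3. Condition on the internal randomness, so that the method is deterministic. Set
$$\zeta=M^{-\varepsilon^2/16},\qquad K=2^{-k}M^{1-\varepsilon/2}.$$
Then $2^kK/M\le\zeta^8$ and $2^k/M\le\zeta$. We may assume $n\zeta\le1/2$, as the theorem is trivial otherwise.

### A.1 Announcing Exposed Examples

Let $H_0=\emptyset$ and $H_t=\{z:e_t(z)>\kappa\}$. These sets increase with $t$, and $H_t$ is determined before $Y_t$ is drawn.

We modify the experiment as follows. After $q_t$ is chosen, scan $i=1,\dots,n$ and *announce* $(i,z_i)$ whenever $z_i\in H_t\setminus H_{t-1}$. *Halt* immediately after the $k$-th announcement overall. If the scan ends without halting, release $Y_t$. The event in Theorem 3 is exactly that the experiment never halts and the output is $s$.

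A transcript $\tau$ lists the announcements and observations in order. Let $t^*$ be the number of released observations, and write
$$Y=(Y_1,\dots,Y_{t^*}),\qquad\phi(z)=(q_1(z),\dots,q_{t^*}(z)).$$
If $i$ was announced, let $L_i$ be the singleton containing its announced value. Otherwise let $L_i=\mathcal Z\setminus H_t$, where $t\ge t^*$ is the last step at which $i$ was scanned ($t=0$ if there is none). All these objects are functions of $\tau$.

Let $G$ be the density of $\mathcal N(0,I/2)$ in the dimension of $Y$. We use counting measure on the announcements and Lebesgue measure on $Y$. Given $S$, a feasible transcript then has density
$$\prod_i\mathbf 1_{L_i}(z_i)\cdot(G*G)\Big(Y-\sum_i\phi(z_i)\Big).\tag{5}$$
Let $P_0(\tau)$ and $P_s(\tau)$ be the averages of (5) under $\mathcal D_0^n$ and $\mathcal D_s^n$. Finally, define
$$w_s(\tau)=\prod_{i\text{ announced}}(1+\chi_s(z_i))\in[0,2^k],\qquad\bar w=\frac1M\sum_sw_s.$$

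### A.2 Technical Lemmas

Let $\mathbb E^{(i)}$ refer to the experiment in which example $i$ contributes nothing and is never announced, while the others are drawn from $\mathcal D_0$. In this experiment, write $g_t=g_t'+g_t''$ with independent $\mathcal N(0,I/2)$ summands, and define
$$\Lambda(z)=\prod_{t\le t^*:\ z\notin H_t}\exp\big(2\langle q_t(z),g_t'\rangle-\|q_t(z)\|^2\big).$$
This is the likelihood ratio for shifting each $g'_t$ by $q_t(z)$ until $z$ enters $H_t$.

**Lemma 11.** For every $z$, we have $\mathbb E^{(i)}\Lambda(z)=1$ and $\mathbb E^{(i)}[\Lambda(z)\mathbf 1\{\Lambda(z)>K\}]\le\zeta$.

**Proof.** Whether the $t$-th factor is included is decided before $g_t'$ is drawn. Given the past, that factor has mean $1$ and $(1+\theta)$-th moment $\exp(\theta(1+\theta)\|q_t(z)\|^2)$. The included values of $\|q_t(z)\|^2$ sum to at most $2\kappa$. Hence $\Lambda(z)$ has mean $1$, and for $\theta>0$,
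$$\mathbb E^{(i)}[\Lambda(z)\mathbf 1\{\Lambda(z)>K\}]\le K^{-\theta}e^{2\kappa\theta(1+\theta)}.$$
The hypothesis of Theorem 3 gives $\ln K\ge2\kappa+\frac\varepsilon2\ln M$ and $2\kappa\le\ln M$. With $\theta=\varepsilon/4$, the right side is at most $M^{-\varepsilon^2/8+\varepsilon^2/16}=\zeta$. ∎

At any moment, let $V$ be the set of concepts consistent with the examples announced so far. Call the announcement of $z$ *bad* if $|\chi_V(z)|>\zeta$. Call a transcript *good* if it has no bad announcement.

Announcing $z$ multiplies $\bar w$ by $1+\chi_V(z)$, and after $j$ announcements $\bar w=2^j|V|/M$. There are at most $n$ announcements. So until the first bad one,
$$\frac12\le1-n\zeta\le\bar w\le2,\qquad|V|\ge2^{-k-1}M.\tag{6}$$

**Lemma 12.** Under $P_0$, the transcript is good with probability at least $1-3n\zeta$.

**Proof.** Fix $i$. In the experiment without example $i$, consider for each $z$ the moment at which index $i$ is scanned during the step when $z$ enters $H_t$. Let $A$ be the set of $z$ for which this moment is reached with no earlier bad announcement, and $|\chi_V(z)|>\zeta$ at that moment.

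Up to this moment, the experiment with $z_i=z$ is obtained by shifting the noise by $q_t(z)$ at every step. Therefore
$$P_0(\text{the first bad announcement has index }i)=\mathbb E^{(i)}\langle\mathbf 1_A,\Lambda\rangle\le K\,\mathbb E^{(i)}\mathcal D_0(A)+\zeta,$$
by Lemma 11. The set $V$ takes at most $n$ values during this experiment. Chebyshev's inequality, (2) and (6) thus give $\mathcal D_0(A)\le n2^{k+2}/(M\zeta^2)$. The probability above is at most $4n\zeta^6+\zeta\le3\zeta$. Sum over $i$. ∎

**Lemma 13.** There are functions $R_s\ge0$ with
$$P_s\ge w_sP_0-R_s\qquad\text{and}\qquad\frac1M\sum_s\int_{\text{good}}R_s\le8n\zeta.$$

**Proof.** Fix $\tau$ and $s$. Let $\mu_i$ be the image of $\mathbf 1_{L_i}\mathcal D_0$ under $\phi$. If $i$ is unannounced, let $\nu_i$ be the image of $\mathbf 1_{L_i}\mathcal D_s$. If $i$ is announced, let $\nu_i=\mu_i$. By (5),
$$P_0(\tau)=(G*G*\mu_1*\dots*\mu_n)(Y),\qquad P_s(\tau)=w_s\,(G*G*\nu_1*\dots*\nu_n)(Y).$$
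Lemma 4 gives the first inequality with
$$R_s=2w_s\sum_{i\text{ unannounced}}\big(G*|G*(\mu_i-\nu_i)|*\mu_{-i}\big)(Y).$$

For unannounced $i$ and $z\in L_i$, we have $G(g'-\phi(z))=G(g')\Lambda(z)$. Hence
$$|G*(\mu_i-\nu_i)|(g')=G(g')\,|\langle\chi_s,\mathbf 1_{L_i}\Lambda\rangle|.$$
Moreover, $G(g')\,(G*\mu_{-i})(Y-g')$ is the joint density of $(\tau,g')$ in the experiment without example $i$. It follows that
$$\frac1M\sum_s\int_{\text{good}}R_s=2\sum_i\mathbb E^{(i)}\Big[\mathbf 1_{\text{good}}\,\frac1M\sum_sw_s\,|\langle\chi_s,\mathbf 1_{L_i}\Lambda\rangle|\Big].\tag{7}$$

Split $\mathbf 1_{L_i}\Lambda=u+u'$, where $u$ is the part on $\{\Lambda\le K\}$. On a good transcript, (6) gives $\bar w\le2$ and $\sum_sw_s^2\le2^{k+1}M$. By Cauchy–Schwarz and (2),
$$\frac1M\sum_sw_s|\langle\chi_s,u+u'\rangle|\le2\sqrt{2^k/M}\,\|u\|_2+2\|u'\|_1.$$
Lemma 11 gives $\mathbb E^{(i)}\|u\|_2^2\le K$ and $\mathbb E^{(i)}\|u'\|_1\le\zeta$. Each expectation in (7) is therefore at most $2\zeta^4+2\zeta\le4\zeta$. ∎

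### A.3 Main Theorem

**Proof of Theorem 3.** Let $\mathcal T_s$ be the set of transcripts that halt or have output different from $s$. Each transcript lies outside $\mathcal T_s$ for at most one $s$. By Lemmas 12 and 13 and by (6),
$$\frac1M\sum_s\int_{\mathcal T_s}P_s\ge\int_{\text{good}}\Big(\bar w-\frac{2^k}M\Big)P_0-8n\zeta\ge(1-n\zeta)(1-3n\zeta)-\zeta-8n\zeta\ge1-13n\zeta.$$
The left side is the probability of the complement of the event in the theorem. ∎

## B Proofs in Section 4

### B.1 The Newtonian Potential

**Proof of Lemma 7.** Outside the ball of radius $1/4$, the function $h$ is harmonic, so $\Delta f=-\|\nabla f\|^2$. In that region, Itô's formula gives
$$df(X_t)=(\mu-\tfrac12)\|\nabla f\|^2dt+\langle\nabla f,dB_t\rangle.\tag{8}$$
Also $f(X_0)=0$ and $f\ge\ln(1-\alpha)$. Let $T_r$ be the hitting time of the ball of radius $r$.

*Part 1.* If $\mu\le1/4$, then (8) shows that $\sqrt{h(X_t)}$, stopped at $T_{1/2}$, is a supermartingale. Hence
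$$\mathbb P(T_{1/2}<\infty)\le(\alpha2^{J-2})^{-1/2}=\frac{\xi}{32J^2}.$$
Take expectations in (8) at time $T_{1/2}\wedge1$. The expected part of $\mathcal C$ accumulated up to that time is at most $-\ln(1-\alpha)/(1-2\mu)$. The remaining part has expectation at most $32J^2\,\mathbb P(T_{1/2}<\infty)\le\xi$.

*Part 2.* Let $\mathbb Q$ be the law with $\mu=0$. By Girsanov's theorem and (8), the law with $\mu=1$, up to time $T_{1/4}\wedge1$, has density $h(X_{T_{1/4}\wedge1})$ with respect to $\mathbb Q$. Therefore
$$\mathbb P(T_{1/4}\le1)\ge\alpha4^{J-2}\,\mathbb Q(T_{1/4}\le1).$$
Brownian motion started at radius $R\ge1/4$ hits the ball of radius $1/4$ with probability $(4R)^{2-J}$. The Markov property at time $1$ gives
$$\mathbb Q(T_{1/4}\le1)\ge4^{2-J}\big(1-\mathbb E\|X_0+B_1\|^{2-J}\big).$$
A centered Gaussian gives more mass to a centered ball than to any translate of it. Hence
$$\mathbb E\|X_0+B_1\|^{2-J}\le\mathbb E\|B_1\|^{2-J}=\frac{2^{-\ell}}{\Gamma(J/2)}\le2^{-\ell},\qquad\ell=\frac{J-2}2.$$
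Thus $\mathbb P(T_{1/4}\le1)\ge\alpha(1-2^{-\ell})$.

It remains to show that the process then stays near the origin. The assumption $\xi\le1$ implies $\ell\ge2$ and $\alpha2^{J-2}\ge3$. So at radius $R\in[1/4,1/2]$, the radial component of $\nabla f$ is at most $-\frac34(J-2)/R$. We also have
$$\tfrac12\Delta\|w\|^\ell=\tfrac34\,\ell(J-2)\|w\|^{\ell-2}.$$
The generator applied to $\|w\|^\ell$ is therefore nonpositive for $1/4\le R\le1/2$, and at most $6J^24^{-\ell}$ for $R\le1/4$.

By optional stopping, the process started at radius $1/4$ reaches radius $1/2$ within one time unit with probability at most $2^\ell(1+6J^2)4^{-\ell}\le7J^22^{-\ell}$. Since $8J^22^{-\ell}\le\xi$, Part 2 follows. ∎

**Discretization.** Below we take $\sigma_t=\sqrt{2/T}$ and $\gamma_t$ proportional to $1/T$. The gradients are bounded and Lipschitz, and the mini-batch gradient is unbiased. By the standard mean-square estimate for the Euler scheme, (1) converges as $T\to\infty$ to the corresponding diffusion on $[0,1]$, for any batch size.

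Expected exposures converge because they are bounded Riemann sums. The probabilities of our decoding events converge because the diffusion has a density at time $1$. There are finitely many datasets, so one large $T$ makes all these errors arbitrarily small. It also ensures $\gamma_t\le\sigma_t/(20L)$. We may therefore analyze the diffusion directly.

### B.2 Emulation

**Proof of Theorem 8.** With probability $1-o(1)$, the training examples are distinct. In both parts we decode a set $\hat S$ with two properties:

- With probability $1-o(1)$, it contains no point outside $S$.
- Given distinct examples, it contains each of them independently, with a common probability at least $(m+\frac12m^{2/3})/n$.

Then $|\hat S|\ge m$ with probability $1-o(1)$. A random sequence of $m$ distinct elements of $\hat S$ is within total variation distance $o(1)$ of an i.i.d. sample, and we give it to $\mathcal A$.

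*Part 1.* Use (4) with $\alpha=(m+m^{2/3})/n$ and $J=\lceil10\log_2|\mathcal Z|\rceil$, so that $\xi=o(|\mathcal Z|^{-2})$. The parameter has one block $w_z\in\mathbb R^J$ for each $z\in\mathcal Z$, initialized at a unit vector. Set
$$F(w,z)=-f(w_z),\qquad\gamma_t=n/T,\qquad\sigma_t=\sqrt{2/T}.$$
In the limit, given $S$, the blocks are independent copies of the diffusion in Lemma 7. Block $z$ has $\mu$ equal to the multiplicity of $z$ in $S$, and $e(z)$ is its cost $\mathcal C$.

Let $\hat S$ consist of the $z$ whose blocks end with norm less than $1/2$. Both properties follow from Lemma 7. A fresh example coincides with one of the other $n-1$ with probability at most $n/|\mathcal X|$, and otherwise its block has $\mu=0$. Hence
$$\mathcal P^2\le-\ln(1-\alpha)+\xi+\frac{32J^2n}{|\mathcal X|}=(1+o(1))\frac mn.$$

*Part 2.* Let $\Phi$ be the standard normal distribution function, and put
$$\theta=\sqrt{2\ln|\mathcal Z|},\qquad a=\theta+\sqrt\theta,\qquad\alpha=\frac{m+m^{2/3}}{n\,\Phi(\sqrt\theta)}.$$
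Use one scalar parameter $w_z$ for each $z$. Initialize it independently at $0$ with probability $\alpha$, and at $-1$ otherwise. Let $F(w,z)=-u(w_z)$, where $u$ is bounded and smooth with $u'(0)=1$ and $u'(-1)=0$.

Take one step with $\gamma_1=na$ and $\sigma_1=\sqrt2$. Every coordinate receives standard Gaussian noise. A coordinate initialized at $0$ also moves by $a$ times its multiplicity in $S$.

Let $\hat S=\{z:W_{1,z}>\theta\}$. It contains a point outside $S$ with probability at most $|\mathcal Z|(1-\Phi(\theta))\le1/\theta$. It contains each training example with probability at least $\alpha\Phi(\sqrt\theta)$. Finally,
$$n\mathcal E^2=n\alpha a^2/2=(1+o(1))\,m\ln|\mathcal X|.\qquad∎$$

### B.3 Dictators

**Proof of Theorem 10, Part 1.** We simulate the method by a public protocol. At step $t$, reveal $I_t$. Each $i\in I_t$ in turn posts $\frac n{\sqrt b}q_t(z_i)$ plus independent standard Gaussian noise. The sum of these messages, divided by $\sqrt b$, has the law of $Y_t$.

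Let $\Pi$ be the transcript, including the internal randomness, and let $Q_s$ be its law under target $s$. Each message depends on only one example. So, for a fixed target, the examples remain independent given any prefix of $\Pi$.

A channel with standard Gaussian noise carries information at most half the trace of its input covariance. The chain rule therefore gives, for target $s$,
$$I_s(S;\Pi)\le\frac n2\sum_{t,i}\mathbb E_s\operatorname{tr}\operatorname{Cov}_s\big(q_t(z_i)\mid\Pi_{<t}\big).$$
By conditional independence,
$$\mathbb E_s\Big[\sum_i\|q_t(z_i)-\bar q_t\|^2\,\Big|\,\Pi_{<t}\Big]\ge\Big(1-\frac1n\Big)\sum_i\operatorname{tr}\operatorname{Cov}_s\big(q_t(z_i)\mid\Pi_{<t}\big).$$
Hence the average of $I_s(S;\Pi)$ over $s$ is at most $2n^2\mathcal V^2$.

For $j\ne s$, put $m_{ij}=\mathbb E_s[\chi_j(z_i)\mid\Pi]$ and $v_{sj}=\sum_i\mathbb E_sm_{ij}^2$. Under target $s$, the variables $\chi_j(z_i)$ with $j\ne s$ are independent uniform signs. Pinsker's inequality gives
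$$\frac12\sum_{j\ne s}v_{sj}\le\sum_{i}\sum_{j\ne s}I_s(\chi_j(z_i);\Pi)\le I_s(S;\Pi).$$
So the average of $v_{sj}$ over ordered pairs $s\neq j$ is at most $4n^2\mathcal V^2/(M-1)$.

Let $Q_{sj}=Q_{js}$ be the transcript law when every example is conditioned on $\chi_s=\chi_j=1$. Conditional independence gives $dQ_{sj}/dQ_s=\prod_i(1+m_{ij})$. We have
$$\Big(1-\prod_i(1+m_{ij})\Big)_+\le\Big|\sum_im_{ij}\Big|+4\sum_im_{ij}^2.$$
This is trivial if some $|m_{ij}|>1/2$, and otherwise follows from $\ln(1+x)\ge x-x^2$.

For different $i$, the $m_{ij}$ are the final values of mean-zero martingales that move at disjoint times, so they are orthogonal. Thus
$$\mathrm{TV}(Q_s,Q_{sj})\le\min\{1,\sqrt{v_{sj}}+4v_{sj}\}\le3\sqrt{v_{sj}}.$$
By the triangle inequality through $Q_{sj}$ and Jensen's inequality, the average of $\mathrm{TV}(Q_s,Q_j)$ is at most $12n\mathcal V/\sqrt{M-1}$. Testing the event that the output is $s$ shows that this average is at least $0.9-1/(M-1)$. The claim follows for large $M$. ∎

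**Proof of Theorem 10, Part 2.** Use (4) with $\alpha=0.99$ and $J=\lceil10\log_2M\rceil$, so that $\xi=o(M^{-2})$. Take blocks $w_1,\dots,w_M\in\mathbb R^J$, initialized at unit vectors, and set
$$F(w,z)=-\sum_{j=1}^M\chi_j(z)f(w_j),\qquad\gamma_t=1/T,\qquad\sigma_t=\sqrt{2/T}.$$
Block $j$ follows the diffusion of Lemma 7 with $\mu_j=\frac1n\sum_i\chi_j(z_i)$. We have $\mu_s=1$. For $j\ne s$, Hoeffding's inequality gives $\mathbb P(\mu_j>1/4)\le e^{-n/32}\le M^{-2}$.

Output a block that ends with norm less than $1/2$. By Lemma 7, this succeeds with probability at least $0.99(1-\xi)-M\xi-1/M>0.9$.

Every example has exposure $n^{-2}\sum_j\mathcal C_j$, where $\mathcal C_j$ is the cost of block $j$. For large $M$, Lemma 7 gives
$$n^2\mathcal E^2\le32J^2+M\big(2\ln100+\xi+32J^2M^{-2}\big)\le10M.\qquad∎$$
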